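# Admissible Weights for an Inertial Viscosity Projection Method with AKTT Families: An Exact Criterion in Finite Dimensions and Its Failure in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Chandok proposed an inertial viscosity method for a variational inequality and a countable family of nonexpansive mappings satisfying the AKTT-condition. Their weights tend to zero, have divergent sum, and have bounded variation. We study how far the last assumption can be relaxed when the limit mapping has no additional fixed points. In each finite dimension at least two, the method converges for all problems exactly when the weights are asymptotically uncorrelated with every oscillation whose frequency avoids zero and has small total variation. For doubling weights, this criterion is also exact in infinite-dimensional Hilbert spaces. For general weights it is not. We construct one weight sequence that works for every finite-dimensional problem, linear or nonlinear, but fails in every infinite-dimensional Hilbert space for a family of orthogonal operators converging to $-I$.

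## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $K:H\to H$, let $VI(C,K)$ be the set of $a\in C$ such that
$$\langle Ka,b-a\rangle\ge0\quad\text{for all }b\in C.$$

Many strongly convergent methods for this problem descend from Halpern's iteration $a_{n+1}=\omega_nu+(1-\omega_n)Ua_n$. Halpern [2] showed that $\omega_n\to0$ and $\sum\omega_n=\infty$ are necessary for convergence for all nonexpansive $U$ with a fixed point. Wittmann [3] proved convergence under the further assumption
$$\sum_n|\omega_{n+1}-\omega_n|<\infty.\tag{1}$$
Xu [4] used $\omega_{n+1}/\omega_n\to1$ instead. Suzuki [5] compared the sufficient conditions and strengthened the necessary ones.

Moudafi [6] replaced the anchor $u$ by a contraction, and Marino and Xu [7] added a strongly positive operator. Aoyama, Kimura, Takahashi, and Toyoda [8] allowed the mapping to change with summable increments, which is now called the AKTT-condition. Singh and Chandok [1] combined these ingredients with inertia and a projection step, keeping (1).

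Variation conditions can be dropped when the mappings have more structure. See [9] for strongly nonexpansive mappings and [10] for a recent scheme based on $W$-mappings. Fourier transforms of Halpern schedules are used in [11] to study rates on a fixed rotation. We know of no earlier exact condition for general AKTT families, or of an example showing that the answer depends on whether $H$ is finite-dimensional.

Under assumptions (A1)–(A6) below, our contributions are the following.

(i) We give a condition (CH) on the weights that is necessary for convergence on all problems when $\dim H\ge2$. It is sufficient when $\dim H<\infty$, and also when the weights are doubling.

(ii) We construct weights that satisfy (CH) but fail in every infinite-dimensional $H$. Thus all finite-dimensional problems together do not determine how far (1) can be relaxed.

(iii) For $\dim H\ge2$, $1<\alpha<2$, and $0<\beta\le1$, the weights $\frac14n^{-\beta}(2+\cos n^\alpha)$ work for all problems exactly when $\alpha+\beta\ge2$.

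Section 2 collects the tools. Section 3 states the theorems and proves (i). Section 4 constructs the example in (ii), and Section 5 proves (iii).

## 2. Preliminaries

A *weight sequence* is a sequence $\omega_n\in(0,1)$ with $\omega_n\to0$ and $\sum\omega_n=\infty$. We write $\omega(J)=\sum_{n\in J}\omega_n$, and likewise for other sequences. A *window* is a finite interval $J$ of positive integers with $\omega(J)\le1$. Windows $J_k$ *escape* if $\min J_k\to\infty$. The weights are *doubling* if
$$\sup\{\omega_m/\omega_n:\ n/2\le m\le2n\}<\infty.$$
This includes all weights comparable to $n^{-\beta}$, $0<\beta\le1$. Fourier sums of vectors are taken in the complexification of $H$.

**Definition 1.** An *$(\eta,v)$-chirp* on $J=[m,m']$ is a sequence $z_{m-1},\dots,z_{m'}$ of complex numbers of modulus one whose *frequencies* $\zeta_n=z_n/z_{n-1}$ satisfy
$$|\zeta_n-1|\ge\eta\quad(n\in J),\qquad \sum_{n=m}^{m'-1}|\zeta_{n+1}-\zeta_n|\le v.$$
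A weight sequence satisfies **(CH)** if
$$\sum_{n\in J_k}\omega_nz^{(k)}_n\longrightarrow0$$
whenever $\eta>0$, $v_k\to0$, the windows $J_k$ escape, and $z^{(k)}$ is an $(\eta,v_k)$-chirp on $J_k$.

**Lemma 2.** *The sum of an $(\eta,v)$-chirp over any subinterval of $J$ has modulus at most $2/\eta+v/\eta^2$.*

*Proof.* Write $z_n=(z_n-z_{n-1})/(1-\bar\zeta_n)$ and sum by parts. □

**Lemma 3.** *Let $d_n>0$ $(n\ge1)$ be summable, and put $d_n=0$ for $n\le0$. There are positive integers $n_j,\ell_j$ $(j\ge0)$ such that, with $B_j=[n_j-\ell_j,n_j+\ell_j]$,*
$$\ell_j\,d(B_j)\le1,\qquad \sum_j\frac1{\ell_j}<\infty,\qquad \frac{\ell_j}5\le n_{j+1}-n_j\le\frac{\ell_j}4,\qquad \frac34\le\frac{\ell_{j+1}}{\ell_j}\le\frac54 .$$

*Proof.* Let $r(n)$ be the least positive integer $r$ with $r\,d([n-r,n+r])>1$. Then $|r(n+1)-r(n)|\le1$ and $r(n)\to\infty$.

List the intervals $I_n=[n-r(n),n+r(n)]$ by nondecreasing radius, and keep each one that is disjoint from those already kept. Every $I_n$ meets a kept $I_m$ with $r(m)\le r(n)$, and then $r(n)\ge\max\{r(m),|n-m|/2\}$. Hence
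$$\sum_n r(n)^{-2}\le\sum_{m\text{ kept}}\frac9{r(m)}\le9\sum_nd_n<\infty.$$

Choose $n_0$ with $r(n)>20$ for $n\ge n_0$. Put $\ell_j=r(n_j)-1$ and $n_{j+1}=n_j+\lfloor\ell_j/4\rfloor$. The sum of $r(n)^{-2}$ over $[n_j,n_{j+1})$ is at least $1/(20\ell_j)$, which gives the second assertion. The other three follow from the definitions and the Lipschitz bound on $r$. □

The next proof uses the separation of large and small Fourier coefficients familiar from additive combinatorics [12].

**Lemma 4.** *For $A,\eta>0$ there is $\eta'>0$ with the following property. Let $B$ be an interval of $L$ integers, let $\|x_n\|\le1$ and $|f_n|\le A/L$ on $B$, and let $\|u\|=1$. Suppose that, for every $r$, the function $n\mapsto\langle x_n,x_{n+r}\rangle$ on $B\cap(B-r)$ has total variation at most $A$. Put*
$$\hat f(\xi)=\sum_{n\in B}f_n\xi^n,\qquad v(\xi)=\frac1L\sum_{n\in B}\xi^{-n}x_n.$$
*If $|\sum_B f_n\langle x_n,u\rangle|\ge\eta$, then some $\xi$ with $|\xi|=1$ satisfies $|\hat f(\xi)|\ge\eta'$ and $|\langle v(\xi),u\rangle|\ge\eta'$.*

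*Proof.* Identify $B$ with $\mathbb Z/L\mathbb Z$, and let $\xi,\zeta$ range over the $L$th roots of unity. Then $\sum f_nx_n=\sum\hat f(\zeta)v(\zeta)$ and $\sum|\hat f(\zeta)|^2\le A^2$. With cyclic indices,
$$\frac1L\sum_n\xi^{-n}\langle x_n,x_{n+r}\rangle=\sum_\zeta\langle v(\zeta\xi),v(\zeta)\rangle\zeta^{-r}.$$
The cyclic variation of $n\mapsto\langle x_n,x_{n+r}\rangle$ is at most $2A+4$. So, for $\xi=e^{2\pi ih/L}$ with $|h|\le L/2$, the left side has modulus at most $b_\xi=(A+2)/(1+|h|)$. Parseval's identity in $r$ gives
$$\sum_\zeta|\langle v(\zeta\xi),v(\zeta)\rangle|^2\le b_\xi^2.$$

Fix $s>0$. Let $\varphi=\hat f$ where $|\hat f|<s$, and $\varphi=0$ elsewhere. Put $D_\xi=(\sum_\zeta|\varphi(\zeta\xi)\varphi(\zeta)|^2)^{1/2}$. Then $D_\xi\le sA$ and $\sum D_\xi^2\le A^4$. The Cauchy–Schwarz and Hölder inequalities give
$$\Big\|\sum_\zeta\varphi(\zeta)v(\zeta)\Big\|^2\le\sum_\xi b_\xi D_\xi\le\Big(\sum_\xi b_\xi^{3/2}\Big)^{2/3}(sA^5)^{1/3}.$$
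Choose $s=s(A,\eta)$ so that this is at most $\eta^2/4$ for all $L$. The frequencies with $|\hat f|\ge s$ then contribute at least $\eta/2$ in modulus to $\sum\hat f(\zeta)\langle v(\zeta),u\rangle$. There are at most $A^2/s^2$ of them, and $|\hat f|\le A$. Take $\eta'=\min\{s,\eta s^2/(2A^3)\}$. □

We also use two classical results.

**Lemma 5.** *(a) (Dilworth [13].) A finite partially ordered set whose antichains have at most $w$ elements is a union of at most $w$ chains.*

*(b) (Hilbert's inequality [14].) A finite matrix with zero diagonal and off-diagonal entries $1/(l-l')$ has norm at most $\pi$.*

## 3. Main Results

We make the following assumptions.

(A1) The mappings $U_n:H\to H$ are nonexpansive, and $\sum_n\sup_{x\in B}\|U_{n+1}x-U_nx\|<\infty$ for every bounded $B\subset C$. Their limit $U$ on $C$ satisfies $\mathrm{Fix}(U)=C\cap\bigcap_n\mathrm{Fix}(U_n)$.

(A2) $\langle Kx-Ky,x-y\rangle\ge\tau\|Kx-Ky\|^2$ on $H$, with $\tau>0$.

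(A3) $\Omega=\bigcap_n\mathrm{Fix}(U_n)\cap VI(C,K)$ is nonempty.

(A4) $G$ is bounded and linear, and $\langle Gx,x\rangle\ge\bar\rho\|x\|^2$ with $\bar\rho>0$.

(A5) $g:H\to H$ is a $t$-contraction, $0<t<1$, and $0<\rho<\bar\rho/t$.

(A6) $\{\omega_n\}$ is a weight sequence, and $0\le\varepsilon_n=o(\omega_n)$.

**Algorithm 1** ([1]). Choose $a_0,a_1\in H$, $\gamma>0$, $\nu\in(0,1)$, and $\kappa_1\in(0,2\tau)$. A quotient with zero denominator is read as $+\infty$.

*Step 1.* Put $\gamma_n=\min\{\gamma,\varepsilon_n/\|a_n-a_{n-1}\|\}$ and
$$c_n=a_n+\gamma_n(a_n-a_{n-1}),\qquad b_n=P_C(c_n-\kappa_nKc_n).$$
*Step 2.* Put
$$a_{n+1}=\omega_n\rho g(a_n)+(I-\omega_nG)U_nb_n,\qquad \kappa_{n+1}=\min\Big\{\kappa_n,\frac{\nu\|c_n-b_n\|}{\|Kc_n-Kb_n\|}\Big\}.$$

Since $G-\rho g$ is Lipschitz and strongly monotone, there is a unique $p\in\Omega$ with $\langle\rho g(p)-Gp,y-p\rangle\le0$ for all $y\in\Omega$. We call a weight sequence *admissible on $H$* if $a_n\to p$ strongly for every choice of the remaining data.

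*Remark 6.* The fixed point identity in (A1) is assumed in [8] but is not stated in [1, Theorem 10]. It cannot be omitted. Take $U_1=0$, $U_n=I$ for $n\ge2$, and
$$C=H,\quad K=0,\quad G=I,\quad \rho=1,\quad g\equiv u,\quad\|u\|=1.\tag{2}$$
Then $\Omega=\{0\}$, whereas $a_n\to u$. We also define $g$ on all of $H$, because $a_n$ may leave $C$.

**Theorem 7.** *Let $\{\omega_n\}$ be a weight sequence.*

*(a) If $\dim H\ge2$ and (CH) fails, there are orthogonal operators $U_n$ satisfying (A1) such that, with the data (2), no run of Algorithm 1 under (A6) converges, even weakly.*

*(b) Assume (A1)–(A6) and (CH). If bounded subsets of $C$ are relatively compact, or if the weights are doubling, then $a_n\to p$ strongly.*

*Consequently, (CH) is equivalent to admissibility when $2\le\dim H<\infty$. For doubling weights, the equivalence holds whenever $\dim H\ge2$.*

**Theorem 8.** *There is a weight sequence that satisfies (CH), and hence is admissible on every finite-dimensional Hilbert space, with the following property. Every infinite-dimensional $H$ carries orthogonal operators $U_n$ such that*
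$$\sum_n\|U_{n+1}-U_n\|<\infty,\qquad\|U_n+I\|\to0,\qquad\mathrm{Fix}(U_n)=\{0\},$$
*and such that, with the data (2), no run of Algorithm 1 under (A6) converges, even weakly.*

We first reduce convergence to a statement about windows. The averaging step follows the idea of Baillon's ergodic theorem [15].

**Lemma 9.** *Assume (A1)–(A6), and put $x_n=a_n-p$. Then $\{x_n\}$ is bounded, and there are $A>0$ and a summable sequence $\delta_n\ge0$ such that*
$$\|x_{n+1}\|\le\|x_n\|+A\omega_n,\qquad \|x_{n+1}-x_{m+1}\|\le\|x_n-x_m\|+\delta_{n,m}+A(\omega_n+\omega_m),\tag{3}$$
*where $\delta_{n,m}$ is the sum of $\delta_i$ over $\min(n,m)\le i<\max(n,m)$. Moreover, $x_n\to0$ provided that*
$$\sum_{n\in J_k}\omega_n(x_{n+1}-x_n)\rightharpoonup0\quad\text{for all escaping windows }J_k.\tag{4}$$

*Proof.* The steps $\kappa_n$ decrease to some $\kappa\ge\min\{\kappa_1,\nu\tau\}$. The mappings $T_n=U_nP_C(I-\kappa_nK)$ are nonexpansive, fix $p$, and have summable increments uniformly on bounded sets. Their limit is $T=UP_C(I-\kappa K)$.

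The mapping $P_C(I-\kappa K)$ is averaged and has fixed point set $VI(C,K)$. It therefore strictly decreases the distance to $p$ outside that set. With (A1), this gives $\mathrm{Fix}(T)=\Omega$.

Put $w=\rho g(p)-Gp$, fix $\rho'\in(\rho t,\bar\rho)$, and let $b=\rho'-\rho t$. For large $n$,
$$\|I-\omega_nG\|^2\le1-2\bar\rho\omega_n+\|G\|^2\omega_n^2\le(1-\rho'\omega_n)^2.$$
Since $\|c_n-a_n\|\le\varepsilon_n$, it follows that
$$\|x_{n+1}-\omega_nw\|\le(1-b\omega_n)\|x_n\|+\varepsilon_n.$$
Thus $\{x_n\}$ is bounded, and
$$\|x_{n+1}\|^2\le(1-b\omega_n)\|x_n\|^2+2\omega_n\langle w,x_{n+1}\rangle+o(\omega_n).\tag{5}$$
Also $a_{n+1}=T_na_n+O(\omega_n)$, which gives (3) with $\delta_n=\sup_m\|T_{n+1}a_m-T_na_m\|$. The bounded sequence $\|x_n\|^2$ increases by at most $O(\omega_n)$ in step $n$. Hence
$$\sup_{J\text{ a window}}\ \sum_{n\in J}\big|\|x_{n+1}\|^2-\|x_n\|^2\big|<\infty.\tag{6}$$

Now assume (4). We claim that, for escaping windows,
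$$\limsup_k\sum_{n\in J_k}\omega_n\langle w,x_{n+1}\rangle\le0.\tag{7}$$
By passing to subsequences, it suffices to consider the case where $\omega(J_k)$ has a positive limit and the $\omega$-weighted means of $a_n$ over $J_k$ converge weakly to some $y$. By (4), the means of $a_{n+1}$ have the same weak limit.

We have $\|a_{n+1}-Ty\|^2\le\|a_n-y\|^2+o(1)$. Expand both sides about $p$ and take weighted means. By (6) and $\omega_n\to0$, the mean of $\|x_{n+1}\|^2-\|x_n\|^2$ tends to zero. The limiting inequality is $\|Ty-y\|^2\le0$. So $y\in\Omega$ and $\langle w,y-p\rangle\le0$, proving (7).

Partition a tail of $\mathbb N$ into windows $[m_k,m_{k+1})$ of mass at least $1/2$, and iterate (5) over each. The factors multiplying $\omega_n\langle w,x_{n+1}\rangle$ increase with $n$ and lie in $[0,2]$. Summation by parts and (7) therefore give
$$\|x_{m_{k+1}}\|^2\le e^{-b/2}\|x_{m_k}\|^2+o(1).$$
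The same argument gives $\|x_n\|^2\le\|x_{m_k}\|^2+o(1)$ uniformly within the window. Hence $x_n\to0$. □

**Lemma 10.** *Assume (A1), (A6), and (2), with orthogonal $U_n$ and $\Omega=\{0\}$. Suppose that on each of some escaping windows $J_k$ there are unit vectors satisfying $y_{n+1}=U_ny_n$, and that*
$$\inf_k\sum_{n\in J_k}\omega_n\langle u,y_{n+1}\rangle>0.$$
*Then $\{a_n\}$ does not converge weakly.*

*Proof.* Weak convergence would imply (4), and hence $a_n\to0$. Then
$$\langle a_{n+1},y_{n+1}\rangle-\langle a_n,y_n\rangle=\omega_n\langle u,y_{n+1}\rangle+o(\omega_n).$$
Summing over $J_k$ gives a contradiction. □

*Proof of Theorem 7(a).* If (CH) fails, we can find disjoint escaping windows $J_k$ and $(\eta,2^{-k})$-chirps on them whose weighted sums are bounded away from zero. Multiplying each chirp by a constant makes these sums positive. After passing to a subsequence, the first frequency of the $k$th chirp is within $2^{-k}$ of some $\zeta\ne1$.

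Let $\zeta_n$ be the frequencies of these chirps on $\bigcup J_k$, and put $\zeta_n=\zeta$ elsewhere. Then $\sum|\zeta_{n+1}-\zeta_n|<\infty$. Identify a plane in $H$ with $\mathbb C$, with $u=1$. Let $U_n$ be multiplication by $\zeta_n$ on this plane and $-I$ on its orthogonal complement. Lemma 10 applies with $y_{n+1}=z_n^{(k)}$. □

*Proof of Theorem 7(b).* We verify (4). Rescale so that $\|x_n\|\le1$, adjusting $A$ and $\delta_n$ in (3). If (4) fails, there are a unit vector $u$, a number $\eta>0$, and escaping windows with
$$\Big|\sum_{n\in J_k}\omega_n\langle x_{n+1}-x_n,u\rangle\Big|\ge3\eta.\tag{8}$$
We may assume $\sum_k\sum_{J_k}\omega_n^2<\infty$. We shall find a frequency on each of many short blocks and join some of these frequencies into a chirp. Throughout, $k$ is large, and constants do not depend on $k$ or on the block.

*Step 1: blocks.* Choose a positive summable sequence $d_n\ge\delta_n$ with
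$$\delta_n+n^{-2}+\omega_n^2\mathbf 1_{\bigcup J_k}(n)=o(d_n),$$
and apply Lemma 3. The inequality $\ell_jd(B_j)\le1$ gives, as $j\to\infty$,
$$\ell_j/n_j\to0,\qquad \ell_j\,\delta(B_j)\to0,\qquad \omega\Big(B_j\cap\bigcup_kJ_k\Big)\to0.\tag{9}$$
The first limit comes from summing $n^{-2}$ over the right half of $B_j$. The third uses Cauchy–Schwarz.

Let $\chi_j$ be the piecewise linear function equal to $1$ at $n_j$ and to $0$ at all other nodes. These functions sum to one on a tail of $\mathbb N$. Moreover,
$$[n_{j-1},n_{j+1}]\subset[n_j-\ell_j/3,\,n_j+\ell_j/3],\qquad \sum_n|\Delta^2\chi_j(n)|\le23/\ell_j,\tag{10}$$
where $\Delta^2$ is the second difference. Define
$$F_j(\xi)=\sum_n\omega_n\chi_j(n)\xi^n,\qquad\mu_j=F_j(1),\qquad \alpha_j=\frac1{\mu_j}\sum_n\omega_n\chi_j(n)\langle x_{n+1}-x_n,u\rangle.$$

Let $\mathcal J_k=\{j:B_j\subset J_k\}$. The blocks that meet $J_k$ without lying inside it cover at most an initial and a terminal segment of $J_k$. Each segment lies in one block, so its mass is $o(1)$ by (9). Thus (8) gives $\sum_{\mathcal J_k}\mu_j|\alpha_j|\ge2\eta$.

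Call $j\in\mathcal J_k$ *good* if $|\alpha_j|\ge\eta$. Since $|\alpha_j|\le2$ and $\sum_{\mathcal J_k}\mu_j\le1$,
$$\sum_{j\text{ good}}\mu_j\ge\eta/2.\tag{11}$$

*Step 2: a frequency on each good block.* Put
$$\Gamma(n,m)=\langle x_{n+1},x_{m+1}\rangle-\langle x_n,x_m\rangle,\qquad q_n=\big|\|x_{n+1}\|^2-\|x_n\|^2\big|+4A\omega_n.$$
Polarization and (3) give $2\Gamma(n,m)\ge-q_n-q_m-4\delta_{n,m}$. Hence
$$|\Gamma(n,m)|\le\Gamma(n,m)+q_n+q_m+4\delta_{n,m}.\tag{12}$$
By (6), $q(B_j)=O(1)$ for $j\in\mathcal J_k$. Sum (12) along a diagonal of $B_j\times B_j$, where $\Gamma$ telescopes. By (9), the variation hypothesis of Lemma 4 holds on $B_j$ with a uniform constant.

For good $j$, let $f_n=(\omega_{n-1}\chi_j(n-1)-\omega_n\chi_j(n))/\mu_j$. Then
$$\sum_n|f_n|\le2,\qquad\sum_nf_n\langle x_n,u\rangle=\alpha_j,\qquad\hat f(\xi)=(\xi-1)F_j(\xi)/\mu_j.$$
If the weights are doubling, then $|f_n|=O(1/\ell_j)$, because $\ell_j/n_j\to0$ and $\sum_n\chi_j(n)\ge\ell_j/10$. Lemma 4 then applies to $f$.

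Suppose instead that bounded subsets of $C$ are relatively compact. Since $a_{n+1}-Ub_n\to0$, the set $\{x_n\}$ can be covered by finitely many sets of diameter at most $\eta/8$, say $N$ of them. One of these contains $x_n$ for at least $\ell_j/(2N)$ indices $n\in[n_j-\ell_j,n_j-\ell_j/2]$. Subtract the least such index from all of them to obtain a set $\Pi\subset[0,\ell_j/2]$. Iterating (3), for $h\in\Pi$ and $n\in\operatorname{supp}f$, gives
$$\|x_{n+h}-x_n\|\le\eta/8+2\ell_j\delta(B_j)+2A\omega(B_j)\le\eta/4.$$
The sequence $f'_n=|\Pi|^{-1}\sum_{h\in\Pi}f_{n-h}$ is therefore supported in $B_j$ and satisfies
$$|f'_n|\le4N/\ell_j,\qquad|\widehat{f'}|\le|\hat f|,\qquad\Big|\sum_nf'_n\langle x_n,u\rangle\Big|\ge\eta/2.$$
In this case Lemma 4 applies to $f'$.

In both cases we obtain a fixed $\eta'>0$ and, for each good $j$, a number $\xi_j$ of modulus one such that
$$|\xi_j-1|\ge\eta',\qquad|F_j(\xi_j)|\ge\eta'\mu_j/2,\qquad|\langle v_j,u\rangle|\ge\eta',\tag{13}$$
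where $v_j=|B_j|^{-1}\sum_{B_j}\xi_j^{-n}x_n$.

*Step 3: a chain of compatible frequencies.* Put $\sigma_j=\sum_{r\le j}1/\ell_r$, and let $i<j$ be good. Shifting the summation indices shows that the mean of $\xi_i^{-n}\xi_j^m\Gamma(n,m)$ over $B_i\times B_j$ equals
$$(\xi_i\bar\xi_j-1)\langle v_i,v_j\rangle+O(1/\ell_i+1/\ell_j).$$
The same computation shows that the mean of $\Gamma$ is $O(1/\ell_i+1/\ell_j)$. The mean of $q_n+q_m$ obeys this bound too. On $B_i\times B_j$,
$$\delta_{n,m}\le\sum_{r=i}^j\frac1{\ell_r}\le3(\sigma_j-\sigma_i).$$
By (12), there is a constant $A_1>0$ with
$$|\xi_i-\xi_j|\,|\langle v_i,v_j\rangle|\le A_1(\sigma_j-\sigma_i).\tag{14}$$

Let $D=2A_1/\eta'^2$. Partially order the good indices by declaring $i\prec j$ when $i<j$ and $|\xi_i-\xi_j|\le D(\sigma_j-\sigma_i)$. For incomparable indices, (14) gives $|\langle v_i,v_j\rangle|\le\eta'^2/2$. If an antichain has $w$ elements, then (13), with suitable unimodular $\lambda_j$, gives
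$$w^2\eta'^2\le\Big\|\sum_j\lambda_jv_j\Big\|^2\le w+w^2\eta'^2/2.$$
So $w\le2/\eta'^2$. By Lemma 5(a) and (11), there is a chain $\mathcal C_k$, all of whose indices have the same parity, with $\sum_{\mathcal C_k}\mu_j\ge\eta\eta'^2/8$.

*Step 4: the chirp.* The sets $\{\chi_j>0\}$, $j\in\mathcal C_k$, are disjoint. Set $\zeta_n=\xi_j$ on each of them, and extend $\zeta$ to $J_k$ using a neighbouring value on each gap. These are the frequencies of an $(\eta',D\Sigma_k)$-chirp $z$, where
$$\Sigma_k=\sum_{j\in\mathcal J_k}1/\ell_j\longrightarrow0.$$
On $\{\chi_j>0\}$, the sequence $z_n$ is a constant multiple of $\xi_j^n$. So suitable unimodular $\lambda_j$ give
$$\sum_{n\in J_k}\omega_nz_n\sum_{j\in\mathcal C_k}\lambda_j\chi_j(n)=\sum_{j\in\mathcal C_k}|F_j(\xi_j)|\ge2s,\qquad s=\eta\eta'^3/32.$$
Either the real or the imaginary part of $\sum\lambda_j\chi_j$, call it $\phi$, satisfies $|\sum\omega_nz_n\phi_n|\ge s$. Since $|\phi_n|\le1$,
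$$\Big|\sum_{J_k}\omega_nz_ne^{is\phi_n}-\sum_{J_k}\omega_nz_n\Big|\ge s^2/2.$$
By (10), both $\sum|\Delta^2\phi|$ and $\max|\phi_n-\phi_{n-1}|$ are $O(\Sigma_k)$. Thus $z_n$ and $z_ne^{is\phi_n}$ are $(\eta'/2,o(1))$-chirps, and both sums tend to zero by (CH). This contradiction proves (4), and Lemma 9 finishes the proof. □

## 4. An Infinite-Dimensional Example

We now prove Theorem 8. The idea is that a slowly changing matrix can move the spectral mass of a fixed vector between eigenvalues faster than any chirp can follow. The mechanism is the combination of a Hilbert matrix with a lacunary diagonal. It comes from the work of McIntosh [16] and Kato [17] on commutators and on the failure of the operator absolute value to be Lipschitz. The weights will be Riesz products [18].

Fix an integer $q\ge3$. Choose an integer $k$ with $\log k\ge4\pi q8^q$, and put
$$d=2kq,\qquad L=4^{d+q},\qquad N=qL,\qquad R=6q2^kL^2.$$
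For $0\le m<d$ and $0\le j<N$, define
$$\theta_m=\pi+\frac{2\pi4^m}L,\qquad E_j=\Big\{ql+\big(\lfloor j4^{-ql}+\tfrac12\rfloor\bmod q\big):\ k\le l<2k\Big\}.$$

**Lemma 11.** *There are orthogonal operators $V_0,\dots,V_{N-1}$ on $\mathbb R^{2d}$ and a unit vector $u$ such that*
$$V_j^L=I,\qquad\|V_j+I\|\le2^{-q},\qquad\sum_{j<N-1}\|V_{j+1}-V_j\|\le2^{-q},\tag{15}$$
*and, for all integers $h$,*
$$\langle V_j^hu,u\rangle=\sum_{m<d}p_{j,m}\cos h\theta_m,\quad\text{where }p_{j,m}\ge0\text{ and }\sum_{m\in E_j}p_{j,m}\ge\tfrac14.\tag{16}$$

*Proof.* Let $e_0,\dots,e_{d-1}$ be the standard basis of $\mathbb R^d$, and let $Se_m=4^me_m$. For $0\le l<2k$ we define a unit vector $\psi_l(s)$ in the span of $e_{ql},\dots,e_{ql+q-1}$.

For $l<k$, put $\psi_l(s)=e_{ql}$. For $l\ge k$, let $\psi_l$ start at $e_{ql}$ and travel periodically along the quarter circles
$$e_{ql}\to e_{ql+1}\to\dots\to e_{ql+q-1}\to e_{ql}$$
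at constant speed, spending time $4^{ql}$ on each. Put $\psi=\sum_l\psi_l$. Then $\|\psi\|^2=2k$, and $\langle\psi(j),e_m\rangle^2\ge1/2$ for $m\in E_j$.

Put $w_l=0$ for $l<k$, and $w_l=S\dot\psi_l/(1+\frac12+\dots+\frac1l)$ for $l\ge k$. These vectors are mutually orthogonal, and
$$\|w_l\|\le W:=\frac{4^q}{2\log k}.$$
Define
$$Z_-=\sum_{l>l'}\frac{w_l\psi_{l'}^{\mathsf T}}{l-l'},\qquad Z_+=\sum_{l<l'}\frac{w_l\psi_{l'}^{\mathsf T}}{l-l'},$$
$$X=S^{-1}Z_--Z_-^{\mathsf T}S^{-1},\qquad Y=S^{-1}Z_+^{\mathsf T}-Z_+S^{-1}.$$
The matrices $X$ and $Y$ are skew-symmetric and piecewise continuous in $s$. We have $Z_-\psi=S\dot\psi$. Also $Z_-^{\mathsf T}S^{-1}\psi=0$, because $\dot\psi_l\perp\psi$. Hence $X\psi=\dot\psi$.

Next,
$$SX-YS=(Z_-+Z_+)-SZ_-^{\mathsf T}S^{-1}-S^{-1}Z_+^{\mathsf T}S.$$
By Lemma 5(b), $\|Z_-+Z_+\|\le\pi W$. In each of the last two matrices, a rank-one term with $|l-l'|=r$ has norm at most $4^{q-1-qr}W\le4^{-r}W$. For fixed $r$, these terms have mutually orthogonal ranges, and so do their transposes. Each of the two matrices thus has norm at most $W/3$. Consequently $\|SX-YS\|\le4W$.

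Solve $\dot Q_1=XQ_1$ and $\dot Q_2=YQ_2$ with $Q_1(0)=Q_2(0)=I$. Both solutions are orthogonal, and $Q_1(s)\psi(0)=\psi(s)$. The matrix $M=Q_2^{\mathsf T}SQ_1$ satisfies $\|\dot M\|=\|SX-YS\|\le4W$. Set
$$V_j=-\exp\left[\frac{2\pi}L\begin{pmatrix}0&-M(j)^{\mathsf T}\\M(j)&0\end{pmatrix}\right],\qquad u=\frac1{\sqrt{2k}}\begin{pmatrix}\psi(0)\\0\end{pmatrix}.$$
Conjugation by $\operatorname{diag}(Q_1(j),Q_2(j))$ turns $V_j$ into the direct sum of the rotations through the angles $\theta_m$. This gives the first two assertions of (15). It also gives (16), with $p_{j,m}=\langle\psi(j),e_m\rangle^2/(2k)$.

Finally, the exponential is $1$-Lipschitz on skew-symmetric matrices, so
$$\sum_j\|V_{j+1}-V_j\|\le N\cdot\frac{2\pi}L\cdot4W=\frac{4\pi q4^q}{\log k}\le2^{-q}.\qquad\square$$

We next define the weights of *stage $q$*. The stage consists of $N$ consecutive blocks of length $R$, indexed by $0\le j<N$. At position $h\in\{1,\dots,R\}$ of block $j$, the weight is
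$$\frac{\Phi_j(h)}{NR},\qquad\Phi_j(h)=\prod_{m\in E_j}\Big(1+\frac12\cos h\theta_m\Big).\tag{17}$$

For $|\zeta|=1$, let $\lambda(\zeta)=\frac L{2\pi}\operatorname{dist}(\arg\zeta,\pi\mathbb Z)$. Then
$$\lambda(\bar\zeta)=\lambda(\zeta),\qquad|\lambda(\zeta)-\lambda(\zeta')|\le\tfrac L4|\zeta-\zeta'|.\tag{18}$$
Expanding (17) writes $\Phi_j(h)$ as a combination of terms $\xi^h$, where $\xi=\exp(i\sum_{m\in E_j}\epsilon_m\theta_m)$ and $\epsilon_m\in\{0,\pm1\}$. The coefficients are positive and have sum $(3/2)^k$. Each $\xi$ is an $L$th root of unity. If $m$ is the largest index with $\epsilon_m\ne0$, then
$$\tfrac23\,4^m\le\lambda(\xi)\le\tfrac43\,4^m.\tag{19}$$
In particular, $\xi=1$ only when every $\epsilon_m$ vanishes, so $\Phi_j$ has mean one. Each block therefore has mass $1/N$, and the stage has mass one. All its weights lie in $(0,1/q]$.

**Lemma 12.** *If $z$ is a $(1/q,1)$-chirp on a subinterval $J$ of stage $q$, then $|\sum_J\omega_nz_n|\le5/q$.*

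*Proof.* Consider the real intervals $I_m=[\frac12 4^m,\frac32 4^m]$. The distance from $I_m$ to every other one is at least $4^m/8$. Say that block $j$ is *hit* if $\lambda(\zeta_n)\in I_m$ for some $n\in J$ in that block and some $m\in E_j$.

Suppose block $j$ is not hit. By (18) and (19), every $\xi\ne1$ in the expansion of $\Phi_j$ satisfies $|\zeta_n\xi-1|\ge2/(3L)$ on the part of the block in $J$. This also holds for $\xi=1$, by assumption. Lemma 2 bounds the contribution of the block by
$$\frac{2^k(3L+9L^2/4)}{NR}\le\frac1{qN}.$$
All such blocks together contribute at most $1/q$.

For each hit block, choose one witnessing pair $(n,m)$. Divide the ordered list of hit blocks into maximal runs with the same $m$. With $l=\lfloor m/q\rfloor$, the condition $m\in E_j$ has period $q4^{ql}$ in $j$ and holds $4^{ql}$ times per period. A run that spans $\Delta$ consecutive blocks thus contains at most $\Delta/q+4^m$ hit blocks.

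The spans of the runs are disjoint. Between a run with index $m$ and the next run, $\lambda(\zeta_n)$ moves by at least $4^m/8$. Its total variation is at most $L/4$, by (18). Counting the last run separately, the sum of $4^m$ over all runs is at most $2L+4^d\le3L$.

There are therefore at most $N/q+3L=4N/q$ hit blocks, and their total mass is at most $4/q$. □

*Proof of Theorem 8.* Concatenate the stages $q=3,4,\dots$. This gives a weight sequence. A window meets at most two stages, so Lemma 12 implies (CH). By Theorem 7(b), the weights are admissible on every finite-dimensional space.

Let $H$ be infinite-dimensional, and fix a unit vector $u\in H$. For each stage, embed $\mathbb R^{2d}$ isometrically in $H$ so that the vector of Lemma 11 is sent to $u$. Extend each $V_j$ by $-I$ on the orthogonal complement, and put $U_n=V_j$ throughout block $j$. By (15), the operators $U_n$ have summable increments, converge to $-I$, and fix only $0$.

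Within a stage, start from $y=u$ and follow $y_{n+1}=U_ny_n$. Since $L$ divides $R$, this orbit returns to $u$ at the end of each block. At position $h$ of block $j$ we thus have $y_{n+1}=V_j^hu$.

The mean of $\Phi_j(h)\cos h\theta_m$ is nonnegative for every $m$, and it is at least $1/4$ for $m\in E_j$. By (16),
$$\sum_{n\text{ in the stage}}\omega_n\langle u,y_{n+1}\rangle\ge\frac1{16}.$$
The stages are escaping windows, so Lemma 10 completes the proof. □

## 5. Applications

### 5.1. The Classical Conditions

Suppose that the total variation of $\omega$ on $J_k$ tends to zero for all escaping windows. Lemma 2 and summation by parts then give (CH). This covers both (1) and the condition $\omega_{n+1}/\omega_n\to1$.

In this case, summation by parts also gives (4) directly, so the weights are admissible on every $H$. In particular, this proves [1, Theorem 10] with the adjustments in Remark 6.

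### 5.2. A Sharp Threshold for Oscillating Weights

**Theorem 13.** *Let $\dim H\ge2$, $1<\alpha<2$, and $0<\beta\le1$. The weights $\omega_n=\frac14n^{-\beta}(2+\cos n^\alpha)$ are admissible on $H$ if and only if $\alpha+\beta\ge2$.*

*Proof.* These weights are doubling, so it suffices to decide (CH). Put $\vartheta_n=n^\alpha-(n-1)^\alpha$. A window $J$ starting at $m$ satisfies $\max J=O(m)$ and $|J|=O(m^\beta)$. On it, $\vartheta_{n+1}-\vartheta_n\asymp m^{\alpha-2}$. Write
$$\omega_nz_n=n^{-\beta}\Big(\tfrac12z_n+\tfrac18z_ne^{in^\alpha}+\tfrac18z_ne^{-in^\alpha}\Big).\tag{20}$$

Suppose $\alpha+\beta<2$. Choose $m\to\infty$ with $e^{i\vartheta_m}\to i$, and let $J$ consist of the $\lfloor m^\beta\rfloor$ integers starting at $m$. Both $z_n=e^{-in^\alpha}$ and $z_n^2$ are $(1,o(1))$-chirps on $J$. By Lemma 2, the sums of the first and third terms of (20) tend to zero. The sum of the second tends to $1/8$. So (CH) fails.

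Suppose $\alpha+\beta\ge2$. Fix $\epsilon\in(0,1/2)$, and let $z$ be an $(\eta,v)$-chirp on a window starting at $m$, with $v\le\epsilon$. The first term of (20) contributes $O_\eta(m^{-\beta})$.

For either sign, the indices with $|\zeta_me^{\pm i\vartheta_n}-1|<2\epsilon$ form $O(m^{\alpha+\beta-2})$ intervals, each of length $O(\epsilon m^{2-\alpha}+1)$. They contribute $O(\epsilon+m^{\alpha-2})$. The remaining indices split into $O(m^{\alpha+\beta-2})$ intervals on which $z_ne^{\pm in^\alpha}$ is an $(\epsilon,7)$-chirp. By Lemma 2, they contribute $O(\epsilon^{-2}m^{\alpha-2})$. Letting $m\to\infty$ and then $\epsilon\to0$ proves (CH). □

*Remark 14.* (1) Neither classical condition holds for these weights. The indices with $\vartheta_n\in[\pi/3,2\pi/3]$ modulo $2\pi$ have positive density. For large such $n$, the quantity $|\omega_{n+1}-\omega_n|+|\omega_n-\omega_{n-1}|$ is at least a constant multiple of $n^{-\beta}$.

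(2) It is essential that the frequency in (CH) may drift. For a constant frequency, van der Corput's second derivative estimate [18] bounds the sums of the last two terms of (20) by $O(m^{\alpha/2-1}+m^{1-\alpha/2-\beta})$. Hence the weights with $(\alpha,\beta)=(5/4,1/2)$ pass every constant-frequency test, although they are not admissible even on $\mathbb R^2$.

## 6. Conclusion

Under (A1)–(A6) and for $\dim H\ge2$, condition (CH) is the exact replacement for the bounded variation assumption of [1] in two cases: when $H$ is finite-dimensional, and when the weights are doubling. Theorem 8 shows that these restrictions cannot both be removed.

We have not characterized the admissible non-doubling weights in infinite dimensions, which leaves the following question. If a weight sequence works for every AKTT family of orthogonal operators on $\ell^2$ satisfying (A1), must it work for every nonlinear family as well?
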